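# LP-Type Problems Are All Simple Stochastic Games with Optional Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman proved that halting Simple Stochastic Games (SSGs) are LP-type problems whose constraints are the maximizer's edges. We prove a converse. For every LP-type problem there is an SSG, with one optional edge per constraint and all other edges permanent, that has the same bases and violators on every bounded set of constraints. Its size is polynomial in the numbers of constraints and bases, and so may be exponential in the number of constraints. For a nondegenerate problem the game can be a halting SSG with just one two-way choice of the maximizer per constraint. It can also be a Parity, Mean Payoff or Discounted Payoff Game, evaluated at a discount factor close enough to 1. Hence every algorithm that pivots from known bases has the same worst case on these games, in terms of the number of optional edges, as on all nondegenerate LP-type problems.

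For Halman's own formulation, in which all of the maximizer's edges are constraints, we realize every triangular cube orientation by a binary SSG of size polynomial in its dimension and circuit size. It follows that strategy improvement in an SSG need not be the simplex method on any polytope. It also follows that the bound of $e^{O(\sqrt d)}$ basis computations for binary SSGs with $d$ max vertices is tight, up to the constant in the exponent, on games of polynomial size.

**Key Words.** Simple stochastic games, Parity games, LP-type problems, Realizability, Unique sink orientations.

## 1. Introduction

The LP-type model of Sharir and Welzl [SW] retains two properties of linear programming, monotonicity and locality. They suffice for a subexponential randomized algorithm [MSW]. Building on Ludwig [L], Halman [H] verified them for halting Simple Stochastic Games (SSGs). His constraints are the edges of the maximizer, and his objective is the sum of the values of all vertices in the game restricted to a set of these edges. Reductions extend the result to Parity Games (PGs), Mean Payoff Games (MPGs) and Discounted Payoff Games (DPGs).

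How much does this abstraction lose? Game values form a vector that solves monotone, nonexpansive equations, whereas an LP-type objective is a single number obeying two axioms. One might expect games to obey a further combinatorial law that a better pivoting algorithm could exploit. They might even be linear programs in disguise. Halman points out that one-player games have linear programs whose basic feasible solutions are the strategies, and that no such program is known for two players. The recent polynomial algorithms for these games (see the accounts in [ACIT] and [Com]) search among numerical vectors, and do not answer these questions.

We show that, when a designated set of edges is allowed to vary, nothing is lost. Call those edges *optional* and the others *permanent*. A game *represents* an LP-type problem if its optional edges are the constraints, and Halman's objective reproduces the bases, the violators and all strict inequalities on bounded sets (Definition 2.7).

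- Every LP-type problem is represented by an SSG (Theorem 3.1).
- Every nondegenerate LP-type problem is represented by a halting SSG in which each max vertex has exactly one optional and one permanent edge. Conversely, every such game defines a nondegenerate LP-type problem (Theorem 4.3).
- Every nondegenerate LP-type problem is represented by a PG, an MPG and a DPG, at every discount factor close enough to 1 (Theorem 4.4).

In particular, the oriented graph of every simple polytope is the graph of basis computations of a parity game with optional edges. The superpolynomial lower bound of [AUSO] also applies to pivoting algorithms on such games.

These games have size polynomial in the number of constraints and the number of bases. Some dependence of this kind is unavoidable. In Section 5 we give a second construction, which covers fewer problems but produces small games and needs no permanent max edges. It answers the question about linear programs negatively, when the correspondence must respect adjacency and improvement. Table 1 lists the constructions.

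**Table 1.** Here $n$ is the number of constraints and $N$ is the number of bounded bases.

| Problem | Game | Constraints | Vertices |
|---|---|---|---|
| Any LP-type problem | SSG, possibly non-halting | $n$ optional edges | $O(n+N)$ |
| Nondegenerate problem | Halting SSG with $n$ max vertices | One of two edges at each max vertex | $O(nN)$ |
| Nondegenerate problem | PG, MPG, DPG | $n$ optional edges | $O(nN)$ |
| Triangular $d$-cube, circuit size $s$ | Acyclic binary SSG | All max edges | $O((s+d)^2)$ |

We know of no earlier converse to Halman's theorem. Gärtner et al. [GMRS] characterized LP-type problems abstractly, as acyclic violator spaces. Work on cubes has found restrictions that linear programs obey and abstract problems do not [HK], [G]. Maat [Maa] relates strategy improvement to the simplex method on hypercube-like polyhedra. Friedmann et al. [FHZ] proved a lower bound for Random-Facet on shortest-path instances, with roughly the cube root of the size in the exponent. Our bound in Section 5 is stronger in terms of the number of max vertices, but weaker in terms of total size.

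Two of our tools have precedents. Interpolation by a minimum of affine functions is in the spirit of Afriat [A]. Circuits were simulated inside strategy improvement, by other gadgets, in [FS].

## 2. Definitions and Previous Results

### 2.1. Games

An SSG is a finite directed graph, with parallel edges allowed. It has max, min and average vertices, a 0-sink and a 1-sink. Max moves at max vertices and Min at min vertices. At an average vertex the move is drawn from a given rational distribution. The *value* of a vertex is the probability of reaching the 1-sink from it, when Max maximizes this probability and Min minimizes it.

The game is *halting* if every pair of strategies reaches a sink with probability 1. It is *binary* if all outdegrees are at most 2 and all probabilities are $\frac12$.

For a vector $x$ indexed by the vertices, let $Tx$ equal 0 and 1 at the respective sinks. At any other vertex, let $Tx$ be the maximum, minimum or weighted average of $x$ over its successors, according to its type. We call $x=Tx$ the *optimality equations*.

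LEMMA 2.1 (see [Con] and [FV]). *The value vector of an SSG solves the optimality equations, and is at most every nonnegative $x$ with $x\ge Tx$. In a halting SSG it is the only solution.*

A DPG has only max and min vertices, edge weights $w$, and a discount factor $\lambda\in(0,1)$. We omit the normalizing factor of the payoff. The value vector is then the unique solution of the equations that set $x(z)$ to the maximum or minimum of $w(e)+\lambda x(z')$ over the edges $e=(z,z')$.

As in [H], an MPG is evaluated as a DPG with $\lambda$ close to 1 [ZP]. A PG is first turned into an MPG by giving weight $(-K)^p$ to the edges leaving a vertex of color $p$, where $K$ is the number of vertices. Max is the player who prefers even colors.

### 2.2. LP-Type Problems

DEFINITION 2.2. An *LP-type problem* is a pair $(H,\omega)$, where $H$ is a finite nonempty set and $\omega$ maps its subsets to a totally ordered set with least element $-\infty$. For all $F\subseteq G\subseteq H$ we require:

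- *Monotonicity:* $\omega(F)\le\omega(G)$.
- *Locality:* if $\omega(F)=\omega(G)\ne-\infty$ and $\omega(G\cup\{h\})>\omega(G)$, then $\omega(F\cup\{h\})>\omega(F)$.

A set $G$ is *bounded* if $\omega(G)\neq-\infty$. Its *violators* form the set
$$V(G)=\{h\in H:\omega(G\cup\{h\})>\omega(G)\},$$
which is disjoint from $G$. A *basis for $G$* is an inclusion-minimal subset of $G$ with the same value. The problem is *nondegenerate* if every bounded set has exactly one basis. We write $n=|H|$, and $N$ for the number of bounded bases. We assume that $H$ is bounded.

If $F\subseteq G$ are bounded and have equal values, then $V(F)=V(G)$. One inclusion is locality and the other follows from monotonicity. All our representations rest on the following elementary consequence.

LEMMA 2.3. *Let $F,G$ be bounded, with $\omega(F)\ge\omega(G)$ and $F\cap V(G)=\emptyset$. Then $\omega(F)=\omega(G)$ and $V(F)=V(G)$. If the problem is nondegenerate and $F,G$ are bases, then $F=G$.*

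PROOF. Add the elements of $F$ to $G$ one at a time. By locality, no addition changes the value. So $\omega(G)=\omega(F\cup G)\ge\omega(F)\ge\omega(G)$. Thus $F$ and $G$ both have the value and the violators of $F\cup G$. If they are bases, both are bases for $F\cup G$. □

For a basis $B$ and a constraint $h$, a *violation test* decides whether $h\in V(B)$. A *basis computation* returns a basis for $B\cup\{h\}$. A *pivoting algorithm* receives a bounded basis and must output a basis for $H$. It accesses the problem only by applying these two operations to the initial basis and to bases returned earlier. It may use randomness, unlimited memory and backtracking. The algorithm of [SW] is an example.

An *acyclic unique sink orientation* (AUSO) is an acyclic orientation of the cube $\{0,1\}^d$ in which every face has exactly one sink. It defines an LP-type problem on the constraints $(i,b)$, for $1\le i\le d$ and $b\in\{0,1\}$. A set containing neither $(i,0)$ nor $(i,1)$ for some $i$ is unbounded. Every other set describes a face, and its value is the position of the sink of that face in a fixed topological order. This problem is nondegenerate, and its bounded bases are the vertices. Both operations can be answered by one *vertex evaluation*, which lists the outgoing edges of a vertex.

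An orientation is *triangular* if there are functions $g_i:\{0,1\}^{i-1}\to\{0,1\}$ such that every edge in direction $i$ points to its endpoint $\sigma$ with $\sigma_i=g_i(\sigma_1,\dots,\sigma_{i-1})$. Such an orientation is an AUSO. Indeed, the sink of a face is determined one coordinate at a time, and the vector of truth values $([\sigma_i=g_i])_i$ increases lexicographically along edges.

The next three results are used only in corollaries.

THEOREM 2.4 [AUSO]. *Every randomized algorithm that finds the sink of an AUSO of the $d$-cube needs $e^{\Omega(\log^2d)}$ expected vertex evaluations in the worst case.*

THEOREM 2.5 ([Mat]; see [G] for the formulation on cubes). *For every $d$ there is a triangular orientation, with all $g_i$ linear over $GF(2)$, and an initial vertex from which the algorithm of* [SW] *makes $e^{\Omega(\sqrt d)}$ basis computations in expectation.*

THEOREM 2.6 [HK]. *Orient the edges of a $d$-dimensional polytope by a linear function that is constant on no edge. Then there are $d$ internally vertex-disjoint directed paths from the source to the sink.*

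### 2.3. Games with Optional Edges

Let $\Gamma$ be a game. Let $H$ be a set of *optional* edges that leave distinct max vertices, each of which also has a permanent edge. For $G\subseteq H$, let $\Gamma(G)$ be the game obtained by deleting $H\setminus G$, and let $v_G$ be its value vector. If $F\subseteq G$ then $v_F\le v_G$. Halman's objective is
$$\omega_\Gamma(G)=\sum_z v_G(z),$$
where $z$ runs over all vertices. Thus $(H,\omega_\Gamma)$ is his problem with the permanent max edges always included.

DEFINITION 2.7. The game $\Gamma$ *represents* $(H,\omega)$ if the following hold.

(R1) If $F\subseteq G$ and $G$ is bounded, then $v_F=v_G$ if and only if $\omega(F)=\omega(G)$.

(R2) If $F,G$ are bounded and $\omega(F)<\omega(G)$, then $v_F\le v_G$ and $v_F\ne v_G$.

The definition concerns the entire value vector. Encoding a monotone function in the value of one start vertex is easy. The difficulty is that adding a constraint which is not a violator must change the value of no vertex at all.

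OBSERVATION 2.8. *If $\Gamma$ represents $(H,\omega)$, then every bounded set has the same violators and the same bases under $\omega$ and $\omega_\Gamma$. Started from a bounded basis of $\omega$, a pivoting algorithm has the same runs on both problems.*

PROOF. For nested sets, equality of $\omega_\Gamma$ is equivalent to equality of the value vectors. So the first claim follows from (R1). A basis computation never decreases the value, so every basis in a run is bounded. □

## 3. Formulating an LP-Type Problem as an SSG

In the following game Max names a basis and Min challenges one of its elements. If that element is present, Max earns a small chance of collecting the value of a basis of his choice. If it is absent, he must either pay a penalty or name a basis that the element does not violate.

THEOREM 3.1. *Every LP-type problem is represented by an SSG with $O(n+N)$ vertices, $O(nN)$ edges and probabilities of $O(\log(N+1))$ bits.*

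PROOF. Number the distinct values of bounded sets $1,\dots,R$ in increasing order, and let $r(G)$ be the number given to $\omega(G)$. Put
$$c_G=\frac{r(G)}{R+1},\qquad \rho=\frac{R}{R+1},\qquad \kappa=\frac1{(R+1)^2}.$$
Besides the sinks, the game has the following vertices, where $B$ ranges over the bounded bases.

- An average vertex $t_B$ moves to the 1-sink with probability $c_B$, and otherwise to the 0-sink.
- A min vertex $m_B$ has edges to $t_B$ and to every $h\in B$.
- An average vertex $a_B$ moves to $t_B$ with probability $\kappa$, and otherwise to $m_B$.
- A max vertex $u$ has an edge to every $a_B$.
- An average vertex $p$ moves to $u$ with probability $\rho$, and otherwise to the 0-sink.
- Each $h\in H$ is a max vertex. Its optional edge leads to $u$. Its permanent edges lead to $p$ and to every $m_B$ with $h\notin V(B)$.

Every cycle meets $H\cup\{u\}$. So a vector on this set extends uniquely to a solution of the optimality equations at the other vertices. The extension is monotone and is the same in all games $\Gamma(G)$.

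Let $G$ be bounded and write $c=c_G$. We claim that
$$v_G(u)=c,\qquad v_G(h)=\begin{cases}c&\text{if }h\notin V(G),\\ \rho c&\text{if }h\in V(G).\end{cases}\tag{1}$$

For the lower bound, take a basis $B$ for $G$, so that $V(B)=V(G)$. Max moves from $u$ to $a_B$, from elements of $B$ to $u$, from the other non-violators to $m_B$, and from violators to $p$. Starting at $u$ or at a non-violator, the play reaches $t_B$ with probability 1, whatever Min does. Hence Max secures the values in (1).

For the upper bound, let $x$ be the extension of the vector in (1). Consider a bounded basis $B'$.

- If $\omega(B')<\omega(G)$, then $x(m_{B'})\le c_{B'}\le\rho c$.
- If $B'$ meets $V(G)$, then again $x(m_{B'})\le\rho c$.
- Otherwise Lemma 2.3 gives $c_{B'}=c$ and $V(B')=V(G)$. Then $x(m_{B'})=x(a_{B'})=c$.

In the first two cases $x(a_{B'})\le\rho c+\kappa\le c$, because $(1-\rho)c\ge\kappa$. So every successor of a max vertex has $x$-value at most $c$. If $h\in V(G)$, then its optional edge is absent, and it has no edge to a vertex $m_{B'}$ of the third kind. All its successors therefore have $x$-value at most $\rho c$. Thus $x\ge Tx$ in $\Gamma(G)$, and Lemma 2.1 proves (1).

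By (1), $v_G$ depends only on $\omega(G)$ and $V(G)$, and it determines $\omega(G)$. This proves (R1) for bounded $F$. If $F$ is bounded and $\omega(F)<\omega(G)$, then $c_F\le\rho c_G$, which proves (R2).

Finally, let $F$ be unbounded. Every bounded basis then has an element outside $F$. Put
$$y=\frac{\kappa}{1-(1-\kappa)\rho}<\frac1{R+1}.$$
Set $x=y$ on $F\cup\{u\}$ and $x=\rho y$ on $H\setminus F$, and extend. For every $B$ we get $x(m_B)\le\rho y$ and $x(a_B)\le(1-\kappa)\rho y+\kappa=y$. So $x\ge Tx$ in $\Gamma(F)$. Hence $v_F(u)\le y<c_G$ for every bounded $G$, which completes (R1). □

## 4. Formulating Nondegenerate Problems as Halting SSGs, PGs, MPGs and DPGs

The game of Section 3 need not halt. The next lemma shows that this cannot be avoided for degenerate problems. Its first two conclusions follow Halman's argument.

LEMMA 4.1. *If $\Gamma$ is a halting SSG or a DPG with optional edges, then $\omega_\Gamma$ is monotone, local and nondegenerate.*

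PROOF. Monotonicity was noted above. By uniqueness of solutions, an edge violates $G$ exactly when, evaluated at $v_G$, it is strictly better than all edges available at its tail. This depends only on $v_G$, so locality holds.

For $F\subseteq G$, we have $v_F=v_G$ exactly when $v_G$ solves the equations of $\Gamma(F)$. This means that $F$ contains every edge of $G$ that is strictly better than all permanent edges at its tail. These edges form the unique basis for $G$. □

Now fix a nondegenerate problem. List its bounded bases as $B_1,\dots,B_N$ in nondecreasing order of value, and put $V_i=V(B_i)$. By Lemma 2.3,
$$B_j\cap V_i\ne\emptyset\qquad\text{whenever }i<j.\tag{2}$$
A set $G$ with basis $B_j$ satisfies $B_j\subseteq G\subseteq H\setminus V_j$.

### 4.1. Halting SSGs

We want Max to have no choices except taking or declining each optional edge. The value of each of his edges will then be a concave function of the values of his vertices. We prescribe these functions at one point per basis, and interpolate.

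Each $h$ will have a permanent edge $(h,0)$ and an optional edge $(h,1)$. Define numbers $q_i(h)$ and $t_i(h,b)$ as follows.

| | $q_i(h)$ | $t_i(h,0)$ | $t_i(h,1)$ |
|---|---|---|---|
| $h\in B_i$ | $2n$ | $1$ | $2n$ |
| $h\in V_i$ | $0$ | $0$ | $2n$ |
| otherwise | $1$ | $1$ | $1/2$ |

Put
$$\varepsilon_i=(4n)^{-i},\qquad M=1+1/\varepsilon_N,\qquad A_i=M^{N-i+1},\qquad \kappa_i=\varepsilon_N/A_i.$$
The intended values of a vertex $h$ and an edge $e$ at the basis $B_i$ are
$$x^i_h=-A_i+\varepsilon_iq_i(h),\qquad y^i_e=-A_i+\varepsilon_it_i(e).$$
All the terms $\varepsilon_iq_i(h)$ and $\varepsilon_it_i(e)$ lie in $[0,\frac12]$.

Let $Z_i=V_i$ for $i<N$, and let $Z_N=H$. These sets are nonempty by (2). For $x\in\mathbb R^H$, let $E_i(x)$ be the average of its coordinates in $Z_i$. Define
$$\varphi_{e,i}(x)=y^i_e+(1-\kappa_i)E_i(x-x^i),\qquad f_e(x)=\min_i\varphi_{e,i}(x).$$

LEMMA 4.2. *For every edge $e$ and every $j$, we have $f_e(x^j)=y^j_e$.*

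PROOF. Clearly $\varphi_{e,j}(x^j)=y_e^j$. We show that $\varphi_{e,i}(x^j)\ge y_e^j$ for $i\ne j$.

Suppose $i<j$. The function $q_i$ vanishes on $Z_i=V_i$. By (2), $q_j$ equals $2n$ somewhere on $Z_i$, so its average there is at least 2. Hence
$$E_i(x^j-x^i)\ge D:=A_i-A_j+2\varepsilon_j.$$
Since $D\le A_i$, we have $\kappa_iD\le\varepsilon_N\le\varepsilon_j$. It follows that
$$\varphi_{e,i}(x^j)-y^j_e\ \ge\ \varepsilon_it_i(e)+\varepsilon_j-\varepsilon_jt_j(e).$$
For a permanent edge this is nonnegative because $t_j(e)\le1$. For an optional edge it is nonnegative because
$$\varepsilon_it_i(e)\ge\varepsilon_i/2\ge2n\varepsilon_j\ge\varepsilon_jt_j(e).$$

Suppose $i>j$. Then $E_i(x^j-x^i)\ge-(A_j-A_i)-\frac12$, and $\kappa_i(A_j-A_i)\ge\varepsilon_N(M-1)=1$. Therefore
$$\varphi_{e,i}(x^j)\ \ge\ -A_i-(A_j-A_i)+1-\tfrac12\ =\ -A_j+\tfrac12\ \ge\ y^j_e.$$
□

THEOREM 4.3. *An LP-type problem is nondegenerate if and only if it is represented by a halting SSG in which each max vertex has exactly one optional and one permanent edge. The game can be chosen with $n$ max vertices, $2n$ min vertices, $2nN$ average vertices and probabilities of $O(N^2\log(2n))$ bits.*

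PROOF. Such a representation implies nondegeneracy, by Lemma 4.1 and Observation 2.8.

For the other direction, write
$$\varphi_{e,i}(x)=(1-\kappa_i)E_i(x)+\kappa_ib_{e,i}$$
with constants $b_{e,i}$. Choose an integer $W>\max|b_{e,i}|$ as small as possible, and put $\psi(s)=(s+W)/(2W)$. The game is as follows.

- Each $h\in H$ is a max vertex. Its edge $e=(h,b)$ leads to a min vertex $m_e$.
- The vertex $m_e$ has edges to average vertices $a_{e,1},\dots,a_{e,N}$.
- The vertex $a_{e,i}$ moves to each element of $Z_i$ with probability $(1-\kappa_i)/|Z_i|$. It moves to the 1-sink with probability $\kappa_i\psi(b_{e,i})$, and otherwise to the 0-sink.

Every cycle contains an average vertex with an edge to a sink, so the game halts. The map $\psi$ commutes with maxima, minima and averages. After we undo it and eliminate the min and average vertices, the optimality equations of $\Gamma(G)$ become
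$$x_h=\begin{cases}\max\{f_{(h,0)}(x),f_{(h,1)}(x)\}&\text{if }h\in G,\\ f_{(h,0)}(x)&\text{if }h\notin G.\end{cases}$$
By Lemma 4.2 and the table, $x^j$ solves this system if and only if $B_j\subseteq G\subseteq H\setminus V_j$.

Let $G$ have basis $B_j$. Then $v_G=\psi(x^j)$ on $H$. For $F\subseteq G$, we get $v_F=v_G$ exactly when $B_j\subseteq F$, and by nondegeneracy this means $\omega(F)=\omega(G)$. This is (R1).

If $i<j$, then $x^i<x^j$ in every coordinate. The other values are monotone functions of the values on $H$, so (R2) holds. Finally, $\log A_1=O(N^2\log(2n))$, and the formulas above give the same bound on the bit lengths of the probabilities. □

### 4.2. PGs, MPGs and DPGs

Average vertices can be dispensed with if Max is allowed additional permanent choices.

THEOREM 4.4. *For every nondegenerate LP-type problem there is a weighted game graph with $O(nN)$ vertices and edges that represents it at every discount factor sufficiently close to 1. The weights can be integers of magnitude $O(N)$. Alternatively, the graph can be the one obtained from a PG.*

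PROOF. Choose numbers satisfying
$$0<\alpha<\beta,\qquad \alpha+\beta<\gamma,\qquad c_1>\gamma,\qquad c_{i+1}-c_i>\gamma.\tag{3}$$
For instance, take $\alpha=1$, $\beta=2$, $\gamma=4$ and $c_i=5i$. The graph has the following vertices.

- A terminal vertex $t$ has only a loop, of weight 0.
- A min vertex $m_i$ has an edge of weight $c_i$ to $t$, and an edge of weight $\alpha$ to each $h\in B_i$.
- A max vertex $o_h$ has edges of weight 0 to $t$ and to each $m_i$ with $h\in B_i$.
- A max vertex $h\in H$ has an optional edge of weight 0 to $o_h$. It has a permanent edge to each $m_i$, of weight $-\gamma$ if $h\in V_i$ and $-\beta$ otherwise.

We allow a permanent edge to be subdivided into a path of the same total weight.

Fix $k$, and prescribe these moves: from $m_k$ to $t$; from $h\in B_k$ through $o_h$ to $m_k$; and from every other $h$ directly to $m_k$. For $0<\lambda\le1$, let $x^{k,\lambda}$ be 0 at $t$, and let it be the discounted weight of the prescribed path at each vertex with a prescribed move. Extend it to the remaining vertices by their optimality equations. Those vertices span no cycle, so $x^{k,\lambda}$ is well defined and continuous in $\lambda$.

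Write $x=x^{k,1}$. Then $x(m_k)=c_k$, and
$$x(h)=\begin{cases}c_k&\text{if }h\in B_k,\\ c_k-\gamma&\text{if }h\in V_k,\\ c_k-\beta&\text{otherwise.}\end{cases}$$
Put $\mu=c_k-\gamma+\alpha$, so that $0<\mu<c_k-\beta$. For every $i\ne k$ we have $x(m_i)\le\mu$. For $i<k$ this follows from the edge to $t$. For $i>k$ it follows from an edge to an element of $B_i\cap V_k$, which exists by (2).

We check that each prescribed move is strictly best in $\Gamma(H\setminus V_k)$.

- At $m_k$, the alternatives give $c_k+\alpha>c_k$.
- At $o_h$ with $h\in B_k$, the alternatives give at most $\mu<c_k$.
- At any $h$, a permanent edge to $m_i$ with $i\neq k$ gives at most $\mu-\beta<c_k-\gamma$.
- At $h\in B_k$, the permanent edge to $m_k$ gives $c_k-\beta<c_k$.
- At $h\notin B_k\cup V_k$, the optional edge gives at most $\mu<c_k-\beta$.

These finitely many strict inequalities persist, for all $k$, when $\lambda$ is close enough to 1. For such $\lambda<1$ and $G\subseteq H\setminus V_k$, the vector $x^{k,\lambda}$ therefore solves the equations of $\Gamma(G)$ exactly when $B_k\subseteq G$. This proves (R1).

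By (3), $k<l$ implies $x^{k,1}(h)<x^{l,1}(h)$ for all $h\in H$. These inequalities also persist near $\lambda=1$. The other values are monotone functions of those on $H$, which proves (R2).

To obtain a PG, give every vertex color 1. Subdivide the edges of weights $\alpha$, $-\beta$, $-\gamma$ and $c_i$ by vertices of colors $2$, $3$, $5$ and $2i+4$, respectively, and discard the old weights. Pass to the weights $(-K)^p$ and add $K$ to each of them. This addition shifts all discounted values by the same constant. The result is a subdivision of our graph with
$$\alpha=K^2+K,\qquad \beta=K^3-K,\qquad\gamma=K^5-K,\qquad c_i=K^{2i+4}+K.$$
Since $K\ge3$, these numbers satisfy (3). □

### 4.3. Consequences

In the next two corollaries, a *game class* is either the class of SSGs in Theorem 4.3, or the class of PGs, MPGs or DPGs with optional edges, evaluated at a discount factor sufficiently close to 1.

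COROLLARY 4.5. *Fix a pivoting algorithm and a game class. The worst-case expected number of operations on games with $n$ optional edges equals that on all nondegenerate LP-type problems with $n$ constraints. In particular, it is $e^{\Omega(\log^2n)}$.*

PROOF. Lemma 4.1 gives one inequality. Theorems 4.3 and 4.4 give the other, by Observation 2.8. For the lower bound, apply Theorem 2.4 with $d=\lfloor n/2\rfloor$. If $n$ is odd, add a constraint that never affects the value. □

COROLLARY 4.6. *Let $P$ be a simple polytope with $n$ facets, with a linear objective that takes distinct values at its vertices. Each game class contains a game with $n$ optional edges that has the following property. The vertices of $P$ correspond to bases, and the basis computations with violators at these bases are exactly the improving edges of $P$.*

PROOF. Let $H$ be the set of facets. Let $\omega(G)$ be the maximum of the objective on the face where all facets outside $G$ are tight, or $-\infty$ if that face is empty.

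For bounded $G$, the unique basis is the set of facets not containing the optimal vertex. A facet is a violator exactly when it contains this vertex and the edge leaving it there is improving. This depends only on the vertex, so locality holds. The corresponding basis computation moves along that edge. Now apply Theorems 4.3 and 4.4. □

The dependence on $N$ cannot be removed. There are $2^{2^d-1}$ triangular orientations of the $d$-cube. Each gives a problem with $n=2d$ and $N=2^d$, and no two have the same violators. So some of them need $\Omega(N)$ bits in any representation.

## 5. Small Binary SSGs in Halman's Formulation

We now let every max edge be a constraint, as in [H]. A set that leaves some max vertex without an edge is unbounded.

Consider a halting binary SSG with max vertices $x_1,\dots,x_d$, each of outdegree 2. Its bounded bases are the strategies $\sigma\in\{0,1\}^d$. Let $v_\sigma$ be the value vector when Max plays $\sigma$ and Min responds optimally. The unused edge at $x_i$ is a violator exactly when its head has larger $v_\sigma$-value than $x_i$. Changing $\sigma_i$ is then an *improving switch*.

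Let $g$ be a Boolean function of the strategy. A *signal of order $k$* for $g$ is a pair of vertices $(P,Q)$ such that, for every $\sigma$,
$$v_\sigma(P)-v_\sigma(Q)=\begin{cases}2^{-k}&\text{if }g(\sigma)=1,\\-2^{-k}&\text{if }g(\sigma)=0.\end{cases}$$
We write $\operatorname{av}(P,Q)$ and $\min(P,Q)$ for new average and min vertices with successors $P$ and $Q$. New vertices will always point to older ones, so adding them changes no existing value.

LEMMA 5.1. *Given signals of order at most $k$ for $g$ and $g'$, we can obtain signals of order at most $k+1$ for $\neg g$ and $g\wedge g'$ by adding $O(k+1)$ min and average vertices.*

PROOF. Exchanging $P$ and $Q$ negates a signal. Averaging both with the 0-sink raises its order by one. So we may assume that the signals $(P,Q)$ and $(P',Q')$ both have order $k$. Put
$$P''=\min\bigl(\operatorname{av}(P,Q'),\operatorname{av}(P',Q)\bigr),\qquad Q''=\operatorname{av}(Q,Q').$$
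Then
$$v_\sigma(P'')-v_\sigma(Q'')=\tfrac12\min\{v_\sigma(P)-v_\sigma(Q),\ v_\sigma(P')-v_\sigma(Q')\}.$$
So $(P'',Q'')$ is a signal of order $k+1$ for $g\wedge g'$. □

THEOREM 5.2. *Suppose that the functions $g_1,\dots,g_d$ of a triangular orientation are computed by circuits of fan-in two with $s$ gates in total. Then there is an acyclic binary SSG with $d$ max vertices and $O((s+d)^2)$ vertices whose improving switches are exactly the directed edges of the orientation.*

PROOF. The two sinks provide signals for the constants. Suppose that we have built $x_1,\dots,x_{i-1}$ and signals for $\sigma_1,\dots,\sigma_{i-1}$. Use Lemma 5.1 to build a signal $(P,Q)$ for $g_i$, and let $k$ be its order. Add a max vertex $x_i$ whose edge 1 leads to $P$ and whose edge 0 leads to $Q$. Switching at $x_i$ is then improving exactly when $\sigma_i\ne g_i$.

The pair $(x_i,\operatorname{av}(P,Q))$ is a signal of order $k+1$ for the truth value $[\sigma_i=g_i]$. We have $\sigma_i=1$ exactly when this truth value equals $g_i$. So a constant number of further gates gives a signal for $\sigma_i$, and the induction continues.

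There are $O(s+d)$ steps. Each raises the largest order by at most one, so each adds $O(s+d)$ vertices. □

COROLLARY 5.3. *There is an acyclic binary SSG with three max vertices for which no polytope and linear objective satisfy all of the following: the vertices are the strategies of Max, the edges are the single switches, and the objective increases along every improving switch.*

PROOF. Apply Theorem 5.2 with $g_1=g_2=0$ and $g_3=\sigma_1\oplus\sigma_2$. The source is $111$ and the sink is $000$. The polytope would have a 3-regular graph, and hence dimension 3.

Three internally disjoint paths from the source must use all of its neighbors, including $011$ and $101$. The only outgoing edge of each of these two vertices leads to $001$, which is not the sink. This contradicts Theorem 2.6. □

COROLLARY 5.4. *For every $d$ there is an acyclic binary SSG with $d$ max vertices and $O(d^4)$ vertices, and an initial strategy, from which the algorithm of* [SW] *makes $e^{\Omega(\sqrt d)}$ basis computations in expectation on Halman's LP-type problem for Max.*

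PROOF. The linear functions in Theorem 2.5 have circuits of total size $O(d^2)$. Apply Theorem 5.2. Both operations give the same answers on the game as on the cube, so the runs have the same distribution. □

This matches the $e^{O(\sqrt d)}$ bound of [L] and [H], up to the constant in the exponent. In contrast, Gärtner [G] showed that the algorithm takes only $O(d^2)$ expected steps on those linear triangular orientations that come from linear programs.

## 6. Concluding Remarks

Halting binary-choice SSGs with one optional edge per max vertex have exactly the basis structure of nondegenerate LP-type problems. At this level there is no further axiom to discover. A faster pivoting algorithm for them is a faster algorithm for every nondegenerate LP-type problem.

The lower bound of Corollary 4.5 is in terms of the number of optional edges, and the games may be exponentially larger. It does not cover algorithms that read numerical values or delete permanent edges. For the formulation in which all max edges are constraints, we have realized only triangular orientations.

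Two questions remain. Which LP-type problems are represented by games of size polynomial in the number of constraints? And can games of polynomial size, in Halman's full formulation, force superpolynomial work on every efficient pivoting algorithm?
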